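# Convergence of the damped Broyden method for nonlinear underdetermined equations under the strict Kantorovich condition

Claude

*Autonomous unpublished manuscript*

**Abstract**
Semi-local convergence of damped quasi-Newton methods is studied for square and underdetermined systems with a Lipschitz continuous Jacobian. Let $h$ be the Kantorovich number of the starting point. It is proved that Broyden's method, started with the exact Jacobian and run with any constant step size $0<\eta\le(1-2h)/100$, converges to a root whenever $h<1/2$ and a prescribed ball lies in the domain. The constant $1/2$ is optimal, since a root need not exist beyond it. The optimal threshold is also obtained, in affine invariant form, for initial matrices with relative error at most $1/2$. For arbitrary updates of bounded deterioration and step sizes at most one, the convergence region given by Vater and Borzì is enlarged. Two counterexamples show that the constant $1/2$ can be reached neither by bounded deterioration alone nor by the undamped Broyden method.

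**Keywords** Nonlinear underdetermined equations · Broyden's method · Damping · Kantorovich condition · Bounded deterioration

**Mathematics Subject Classification** 49M15 · 65H10 · 90C53

## 1 Introduction

We consider the iterative solution of $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^m$ and $m\le n$. Let $\gamma$ be a Lipschitz constant of the Jacobian, and let $\sigma>0$ be a lower bound for the smallest singular value of $F'(x_0)$. The quality of the starting point $x_0$ is measured by the Kantorovich number
$$
h=\frac{\gamma\,\|F(x_0)\|}{\sigma^2}.
$$
If $h\le1/2$, then a root exists, and this is no longer true for $h>1/2$. We refer to [7, 13] for the classical theory and to [14] for damped Newton methods in the underdetermined case.

Our aim is to show that Broyden's method, with a small explicit step size, converges in the whole range $h<1/2$. The method needs no line search, no restart and no safeguard against singular matrices, and the admissible step size does not depend on $m$ or $n$.

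Broyden's method was introduced in [3]. For $m=n$, its semi-local analysis goes back to Dennis [5], whose condition for an exact initial Jacobian holds when $h\le1/8$. This analysis belongs to the majorant theory of Newton-like methods [6, 15]. Later refinements, such as [2], use conditions on divided differences. Extensions of the method to $m<n$ are due to Walker and Watson [17] and Martínez [12].

The work closest to ours is that of Vater and Borzì [16]. Their main theorem gives explicit conditions for a damped method with any update of bounded deterioration. With an exact initial Jacobian and deterioration constant $\alpha=\gamma$, it requires $h<1/32$. With the value $\alpha=\gamma/2$ used there for the Broyden update, it requires $h<1/16$; see, however, Remark 2.

Other results rest on hypotheses of a different kind. The global convergence theorems in [8, 9] use line searches, modified updates, and regularity on a whole level set. Explicit local superlinear rates are proved in [10] for Broyden's method, and in [11] for randomised methods that also cover $m<n$. To our knowledge, convergence of Broyden's method up to the Kantorovich threshold has not been established before.

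The following table compares the sufficient conditions when the initial Jacobian is exact, $\alpha=\gamma$, and the Lipschitz condition holds on $\mathbb R^n$.

| Result | Update | Step size | Condition |
|---|---|---|---|
| [16, Theorem 2] | bounded deterioration | small | $h<1/32$ |
| [5], $m=n$ | Broyden | $1$ | $h\le1/8$ |
| Theorem 1(a), by the classical argument | bounded deterioration | $\le1$ | $h<1/6$ |
| Theorem 1(b), $m<n$ | bounded deterioration | small | $h<\pi/4-1/2\approx0.285$ |
| Theorem 1(b), $m=n$ | bounded deterioration | small | $h<1/3$ |
| **Theorem 2** | **Broyden** | $\le(1-2h)/100$ | **$h<1/2$, optimal** |

The classical argument bounds the smallest singular value of the approximate Jacobian by that of the true Jacobian minus the approximation error. This bound becomes negative well before $h$ reaches $1/2$. We use two separate estimates instead. Along the current step, the Broyden matrix remains close to the Jacobian. On vectors orthogonal to the current residual, its transpose almost retains its initial lower bound, however poor the approximation is there. Each estimate is needed to propagate the other.

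Section 2 fixes the setting, and Section 3 introduces the methods. General updates are treated in Section 4. The main result is proved in Section 5, and the two counterexamples are given in Section 6. We end with a short conclusion.

## 2 Problem setting and the Kantorovich condition

Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm, $N(x_0,\varrho)$ is the closed ball with centre $x_0$ and radius $\varrho$, and $B^\dagger$ is the Moore–Penrose inverse of $B\in\mathbb R^{m\times n}$. We write $\sigma_{\min}(B)=\min_{\|z\|=1}\|B^\top z\|$.

**Assumption 1** The set $\Omega\subseteq\mathbb R^n$ is closed and convex, $F$ is differentiable in $\Omega$, and there is $\gamma>0$ with $\|F'(x)-F'(y)\|\le\gamma\|x-y\|$ for $x,y\in\Omega$.

We shall often use the standard consequence
$$
\|F(x+s)-F(x)-F'(x)s\|\le\tfrac{\gamma}{2}\|s\|^2,\qquad x,\ x+s\in\Omega. \tag{1}
$$

A starting pair $(x_0,B_0)\in\Omega\times\mathbb R^{m\times n}$ can be described in two ways. The first uses constants $\sigma>0$ and $\delta\ge0$ with
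$$
\sigma_{\min}(F'(x_0))\ge\sigma,\qquad\|B_0-F'(x_0)\|\le\delta. \tag{2}
$$
In the notation of [16], $\sigma=2/\mu$.

The second description is affine invariant in the sense of [7]. It assumes that $B_0$ has full row rank and uses constants $\beta,\theta\ge0$ and $\omega>0$ with
$$
\begin{gathered}
\|B_0^\dagger F(x_0)\|\le\beta,\qquad\|B_0^\dagger(F'(x_0)-B_0)\|\le\theta,\\
\|B_0^\dagger(F'(x)-F'(y))\|\le\omega\|x-y\|\quad\text{for }x,y\in\Omega.
\end{gathered} \tag{3}
$$
For $\theta<1$, the *strict Kantorovich condition* is
$$
2\omega\beta<(1-\theta)^2. \tag{4}
$$
If $B_0=F'(x_0)$, we may take $\theta=0$, $\omega=\gamma/\sigma$ and $\beta=\|F(x_0)\|/\sigma$. Then (4) reads $h<1/2$.

**Remark 1** The threshold in (4) cannot be raised for any $m\le n$ or any $\theta\in[0,1)$. The standard example has $x_0=0$, $B_0=(I_m\ \ 0)$ and
$$
F_1(x)=-\beta+(1-\theta)(x)_1-\tfrac{\omega}{2}(x)_1^2,\qquad F_i(x)=(x)_i,\quad i=2,\dots,m.
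$$
It satisfies (3) on $\mathbb R^n$ and has no root if $2\omega\beta>(1-\theta)^2$.

**Quadratic case** The model problem of [16] is
$$
F(x)=\begin{pmatrix}\|x-e_2\|^2-1\\ \|x-e_1\|^2-1\end{pmatrix}+c,\qquad x\in\mathbb R^3,\quad c\in\mathbb R^2, \tag{5}
$$
where $e_i$ are the coordinate vectors. At $x_0=0$ we have $\gamma=2\sqrt2$, $\sigma=2$ and $h=\|c\|/\sqrt2$. If $c_1=c_2>1/2$, a root would lie at distance less than $1/\sqrt2$ from both $e_1$ and $e_2$, which is impossible. Thus the threshold $h=1/2$ is already exact within this family.

## 3 Damped quasi-Newton methods and the Broyden update

We study the iteration
$$
s_k=-\eta_kB_k^\dagger F(x_k),\qquad x_{k+1}=x_k+s_k,\qquad B_{k+1}=U(x_k,x_{k+1},B_k), \tag{6}
$$
where $U$ is an update function. The step sizes satisfy
$$
0<\eta_k\le\bar\eta\le1,\qquad\sum_{k=0}^\infty\eta_k=\infty. \tag{7}
$$
In particular, they may be constant. If an iterate is a root, the sequence $(x_k,B_k)$ is kept constant from then on. For general updates we make the same assumption as [16].

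**Assumption 2** There is $\alpha>0$ such that
$$
\|U(x,x+s,B)-F'(x+s)\|\le\|B-F'(x)\|+\alpha\|s\|
$$
whenever $x,x+s\in\Omega$, $B\in\mathbb R^{m\times n}$ and $s\in\mathcal R(B^\top)$.

The Broyden update is
$$
U(x,x+s,B)=B+\frac{(F(x+s)-F(x)-Bs)\,s^\top}{s^\top s}, \tag{8}
$$
with $U(x,x,B)=B$. It can be implemented by updating $B_k^\dagger$ directly, at a cost of $O(mn)$ operations per step [16]. We first determine its deterioration constant, using the familiar splitting by the projector onto the step [4, 5].

**Lemma 1** *Under Assumption 1, the update (8) satisfies Assumption 2 with $\alpha=\gamma$.*

**Proof** Let $s\ne0$, $P=ss^\top/s^\top s$ and $J(\tau)=F'(x+\tau s)$. The function $J$ is Lipschitz continuous on $[0,1]$, with $\|J'(\tau)\|\le\gamma\|s\|$ almost everywhere. The updated matrix is $B_+=B(I-P)+\int_0^1J(\tau)\,d\tau\,P$. Integration by parts gives
$$
B_+-J(1)=(B-J(0))(I-P)-\int_0^1J'(\tau)(I-P+\tau P)\,d\tau.
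$$
Both $I-P$ and $I-P+\tau P$ have norm at most one, and the claim follows. □

**Remark 2** This constant cannot be lowered in general. Take $F(t,v)=t+tv$ on $\mathbb R^2$, so that $\gamma=1$, and let $x=0$, $B=F'(0)=(1\ \ 0)$ and $s=(1,0)^\top$. Then $B_+=B$ and $\|B_+-F'(s)\|=\|s\|$. Hence the value $\alpha=\gamma/2$ used in the proof of [16, Corollary 1] is not valid for Assumption 2 as stated. That corollary assumes $h<3/64$, and its conclusion remains true by Theorem 1(a) below.

It is known that the Broyden iterates stay in $x_0+\mathcal R(B_0^\top)$; see [12, 17]. We need this fact in the following normalised form.

**Lemma 2** *Let $B_0$ have full row rank, and let (3) hold. Let the columns of $V\in\mathbb R^{n\times m}$ be an orthonormal basis of $\mathcal R(B_0^\top)$, and set*
$$
M=B_0V,\qquad G(z)=\omega M^{-1}F(x_0+Vz/\omega).
$$
*Then $\|G(0)\|\le\omega\beta$ and $\|G'(0)-I\|\le\theta$, and $G'$ has Lipschitz constant one on $\{z: x_0+Vz/\omega\in\Omega\}$. Let $(z_k,A_k)$ be generated by (6) and (8) for $G$, starting from $(0,I)$. As long as the matrices $A_k$ are nonsingular, the iterates for $F$ with the same step sizes are*
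$$
x_k=x_0+Vz_k/\omega,\qquad B_k=MA_kV^\top .
$$

**Proof** We have $B_0=MV^\top$, $B_0^\dagger=VM^{-1}$ and $G'(z)=M^{-1}F'(x_0+Vz/\omega)V$. Since $V$ is an isometry, the three bounds follow from (3).

Suppose that the formulas hold for $k$ and that $A_k$ is nonsingular. Then $B_k^\dagger=VA_k^{-1}M^{-1}$, so $s_k=Vd/\omega$ with $d=z_{k+1}-z_k$. Moreover,
$$
F(x_{k+1})-F(x_k)-B_ks_k=M\big(G(z_{k+1})-G(z_k)-A_kd\big)/\omega .
$$
Substitution in (8) gives $B_{k+1}=MA_{k+1}V^\top$. □

## 4 Semi-local convergence under bounded deterioration

We begin with the full class of updates considered in [16]. Part (a) of the next theorem adapts the majorant argument of [5, 6, 15] to the iteration (6). Part (b) uses the damping. In that case, the error in the Jacobian reduces the guaranteed decrease of the residual only at second order.

**Theorem 1** *Let Assumptions 1 and 2 and conditions (2) and (7) hold. Put $p(t)=\sigma-\gamma t$ and $e(t)=\delta+\alpha t$. Choose $\varrho>0$ and $\psi:[0,\varrho]\to(0,\infty)$ in one of the following ways.*

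*(a) $p(\varrho)>2e(\varrho)$ and $\psi=p-2e$.*

*(b) $\bar\eta<1$, $p(\varrho)>\sqrt\nu\,e(\varrho)$ and $\psi=\sqrt{p^2-\nu e^2}$, where*
$$
\nu=\frac1{1-\bar\eta}\quad\text{if }m=n,\qquad\nu=1+\frac1{1-\bar\eta}\quad\text{if }m<n.
$$

*Assume that $N(x_0,\varrho)\subseteq\Omega$ and*
$$
\|F(x_0)\|<\int_0^\varrho\psi(t)\,dt. \tag{9}
$$
*Then all matrices $B_k$ in (6) have full row rank, the iterates remain in $N(x_0,\varrho)$ and converge to a root of $F$, and*
$$
\|F(x_{k+1})\|\le\Big(1-\frac{\psi(\varrho)}{2\sigma}\,\eta_k\Big)\|F(x_k)\|. \tag{10}
$$

**Proof** In both cases $e<p$, $\psi\le p\le\sigma$ and $\psi'\le-\gamma$ on $[0,\varrho]$. In case (b), the last inequality follows from $\psi'=-(\gamma p+\nu\alpha e)/\psi$.

Let $r_k=\|F(x_k)\|$ and $t_k=\sum_{j<k}\|s_j\|$. We show by induction that
$$
t_k<\varrho,\qquad\|B_k-F'(x_k)\|\le e(t_k),\qquad r_k<\int_{t_k}^\varrho\psi(t)\,dt. \tag{11}
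$$
This holds for $k=0$. Assume it for $k$, and write $f=F(x_k)$, $J=F'(x_k)$ and $E=B_k-J$. Until (13), the functions $p,e,\psi$ are evaluated at $t_k$. We have $\sigma_{\min}(J)\ge p$ and $\sigma_{\min}(B_k)\ge p-e>0$. We may assume $f\ne0$.

For $\tau\in(0,\eta_k]$, let $s=-\tau B_k^\dagger f$, so that $Js+Es=-\tau f$. We claim that
$$
\|f+Js\|\le r_k-\psi\|s\|. \tag{12}
$$
In case (a), this follows from $\|f+Js\|\le(1-\tau)r_k+e\|s\|$ and $\tau r_k=\|B_ks\|\ge(p-e)\|s\|$.

In case (b), we first bound $\|Js\|$ from below. If $m=n$, then $\|Js\|\ge p\|s\|$. If $m<n$, let the columns of $W$ be an orthonormal basis of $\mathcal R(B_k^\top)$. Since $J(I-WW^\top)=-E(I-WW^\top)$, every unit vector $z$ satisfies
$$
\|W^\top J^\top z\|^2=\|J^\top z\|^2-\|(I-WW^\top)E^\top z\|^2\ge p^2-e^2.
$$
The matrix $JW$ is square and $s\in\mathcal R(W)$, so $\|Js\|^2\ge(p^2-e^2)\|s\|^2$.

Put $D=\psi\|s\|$. Using $Es=-\tau f-Js$ and the definition of $\nu$, we obtain
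$$
\begin{aligned}
\|f+Js\|^2&=(1-\tau)r_k^2-\frac{(1-\tau)\|Js\|^2-\|Es\|^2}{\tau}\\
&\le(1-\tau)\Big(r_k^2-\frac{D^2}{\tau}\Big)=(r_k-D)^2-\frac{(\tau r_k-D)^2}{\tau}.
\end{aligned} \tag{13}
$$
The left-hand side is nonnegative, so $r_k^2\ge D^2/\tau\ge D^2$. Taking square roots proves (12).

Whenever $t_k+\|s\|\le\varrho$, it follows from (1), (12) and $\psi'\le-\gamma$ that
$$
\|F(x_k+s)\|\le r_k-\psi(t_k)\|s\|+\frac\gamma2\|s\|^2\le r_k-\int_{t_k}^{t_k+\|s\|}\psi(t)\,dt<\int_{t_k+\|s\|}^{\varrho}\psi(t)\,dt. \tag{14}
$$
Hence $t_k+\|s\|=\varrho$ is impossible for $\tau\in(0,\eta_k]$. By continuity in $\tau$, we get $t_{k+1}<\varrho$. Assumption 2 and (14) with $\tau=\eta_k$ complete the induction.

By (14), $r_{k+1}\le r_k-\psi(\varrho)\|s_k\|$. By (1) and $e(\varrho)+\gamma\varrho/2\le\sigma$, we also have $r_{k+1}\le(1-\eta_k)r_k+\sigma\|s_k\|$. Eliminating $\|s_k\|$ and using $\psi(\varrho)\le\sigma$ gives (10). Thus $r_k\to0$ by (7). Since $\sum_k\|s_k\|\le\varrho$, the iterates converge, and their limit is a root. □

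**Remark 3** In our notation, [16, Theorem 2] assumes $\delta<\sigma/8$, $N(x_0,\sigma/(2\gamma))\subseteq\Omega$ and
$$
\|F(x_0)\|<\frac{\sigma\varrho}{4},\qquad\varrho=\min\Big\{\frac{\sigma}{2\gamma},\frac{\sigma-8\delta}{8\alpha}\Big\}.
$$
On $[0,\varrho]$ we have $p-2e\ge\sigma/4$. Therefore Theorem 1(a) applies under these hypotheses, for every constant step size in $(0,1]$. Step sizes above one, which [16] admits for small residuals, are not considered here.

For $\Omega=\mathbb R^n$ and $\delta<\sigma/2$, part (a) applies whenever $2(\gamma+2\alpha)\|F(x_0)\|<(\sigma-2\delta)^2$. If $\delta=0$ and $\alpha=\gamma$, this means $h<1/6$. In the same situation, part (b) applies with sufficiently small $\bar\eta$ whenever
$$
h<\int_0^{1/2}\sqrt{1-2t}\,dt=\frac13\quad(m=n),\qquad h<\int_0^{\sqrt2-1}\sqrt{1-2t-t^2}\,dt=\frac\pi4-\frac12\quad(m<n).
$$

## 5 Semi-local convergence of the damped Broyden method

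We now use the structure of the update (8) to reach the Kantorovich threshold. The following is our main result.

**Theorem 2** *Let Assumption 1 hold, let $B_0$ have full row rank, and let (3) hold with*
$$
\theta\le\tfrac12,\qquad2\omega\beta<(1-\theta)^2.
$$
*Put $\kappa=\sqrt{(1-\theta)^2-2\omega\beta}$. Assume that the step sizes satisfy (7) and that*
$$
\bar\eta\le\frac{\kappa^2}{100},\qquad N(x_0,\varrho)\subseteq\Omega,\quad\text{where }\ \varrho=\frac{1-\theta-\sqrt{\kappa^2-8\bar\eta}}{\omega}. \tag{15}
$$
*Let $(x_k,B_k)$ be generated by (6) with the Broyden update (8). Then all matrices $B_k$ have full row rank, and the iterates remain in $N(x_0,\varrho)$ and converge to a root of $F$. Moreover, with $\pi_k=\prod_{j<k}(1-\eta_j)$,*
$$
\big\|B_0^\dagger\big(F(x_k)-\pi_kF(x_0)\big)\big\|\le\frac{6\bar\eta}{\kappa}\,\pi_k\,\|B_0^\dagger F(x_0)\|,\qquad k\ge0. \tag{16}
$$

**Proof** We may assume $F(x_0)\neq0$. By Lemma 2, we may also assume that $m=n$, $x_0=0$, $B_0=I$ and $\omega=1$, and that $F'$ has Lipschitz constant one on $N(0,\varrho)$. Put $\kappa_1=\sqrt{\kappa^2-8\bar\eta}$. Then
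$$
\varrho=1-\theta-\kappa_1,\qquad0.95\,\kappa\le\kappa_1\le1,\qquad\bar\eta\le\min\{0.01,\ \kappa_1^2/92\}. \tag{17}
$$

*Notation and elementary relations.* Whenever the quantities are defined, we write
$$
F_k=F(x_k),\quad r_k=\|F_k\|,\quad J_k=F'(x_k),\quad E_k=B_k-J_k,
$$
$$
\ell_k=\|s_k\|,\quad u_k=\frac{s_k}{\ell_k},\quad p_k=1-\theta-\sum_{j<k}\ell_j,\quad a_k=\|E_ku_k\|,\quad\lambda_k=\|B_ku_k\|.
$$
Thus $a_k$ is the error of $B_k$ along the next step. The vector $B_ku_k$ is parallel to $F_k$, and $\lambda_k\ell_k=\eta_kr_k$.

If $p_k\ge\kappa_1$, then $x_0,\dots,x_k\in N(0,\varrho)$. In this case the Lipschitz condition and Lemma 1 give
$$
\|J_k-I\|\le1-p_k,\qquad\|E_k\|\le1-p_k. \tag{18}
$$
In particular, $\|B_k\|\le3$, $\sigma_{\min}(J_k)\ge p_k$ and $\lambda_k\ge p_k-a_k$.

If also $x_{k+1}\in N(0,\varrho)$, we define
$$
w_k=\frac{F_{k+1}-F_k}{\ell_k}-B_ku_k,\qquad\xi_k=\frac{\ell_k\|w_k\|}{(1-\eta_k)r_k}=\frac{\eta_k\|w_k\|}{(1-\eta_k)\lambda_k}.
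$$
From (6) and (8),
$$
B_{k+1}=B_k+w_ku_k^\top,\qquad F_{k+1}=(1-\eta_k)F_k+\ell_kw_k. \tag{19}
$$
Since $\eta_kF_k=-\ell_k(B_{k+1}u_k-w_k)$, the second identity can be rewritten as
$$
(1-\eta_k)B_{k+1}u_k=w_k-\frac{\eta_k}{\ell_k}F_{k+1}. \tag{20}
$$
Finally, applying (1) at $x_k$ and at $x_{k+1}$ gives
$$
\|w_k\|\le a_k+\ell_k/2,\qquad\|E_{k+1}u_k\|\le\ell_k/2. \tag{21}
$$

*The induction.* We prove for every $j$ that $F_j\ne0$, that $B_j$ is nonsingular, and that
$$
p_j\ge\kappa_1,\qquad2r_j\le p_j^2-\kappa_1^2,\qquad\lambda_j\ge p_j/3, \tag{22}
$$
$$
\|B_j^\top z\|\ge c_j\|z\|\quad\text{for all }z\perp F_j,\qquad\text{where }c_j=1-3.1\sum_{i<j}\xi_i. \tag{23}
$$
For $j\ge1$, we prove in addition that
$$
a_j\le\Big(1-\frac34p_{j-1}\Big)\Big(\frac{p_j}{p_{j-1}}\Big)^2a_{j-1}+\ell_{j-1},\qquad a_j\le\frac23p_j. \tag{24}
$$
The claims for $j=0$ follow from $B_0=I$ and $2r_0\le2\beta=p_0^2-\kappa^2$. Since $\theta\le1/2$, we also have
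$$
a_0\le\theta\le\tfrac12\le p_0. \tag{25}
$$
Assume the claims for $j=0,\dots,k$. We prove them for $j=k+1$ in six steps.

*Step 1: The next iterate lies in the ball.* For $j\le k$, (22) yields
$$
\ell_j=\frac{\eta_jr_j}{\lambda_j}\le\frac{3\bar\eta}{2}\,\frac{p_j^2-\kappa_1^2}{p_j}\le\min\Big\{\frac32\bar\eta\,p_j,\ 3\bar\eta\,(p_j-\kappa_1)\Big\}. \tag{26}
$$
Hence $p_{k+1}\ge\kappa_1$, so $x_{k+1}\in N(0,\varrho)$. Furthermore,
$$
p_{j+1}\ge(1-\tfrac32\bar\eta)\,p_j\ge0.985\,p_j,\qquad j\le k. \tag{27}
$$

*Step 2: Bounds for the sums of the errors.* For $j<k$, the first inequality in (24) implies both
$$
a_{j+1}+\frac34p_ja_j\le a_j+\ell_j\qquad\text{and}\qquad\frac{a_{j+1}}{p_{j+1}^2}+\frac34\frac{a_j}{p_j}\le\frac{a_j}{p_j^2}+\frac{\ell_j}{p_{j+1}^2}.
$$
By (27), $\ell_j/p_{j+1}^2\le1.02\,(1/p_{j+1}-1/p_j)$. Summing over $j<k$ and using (25), we obtain
$$
a_k+\frac34\sum_{j<k}p_ja_j\le1-p_k,\qquad\frac{a_k}{p_k^2}+\frac34\sum_{j<k}\frac{a_j}{p_j}\le\frac{1.02}{p_k}.
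$$
Since $\kappa_1\le p_k\le1$, it follows that
$$
\sum_{j\le k}p_ja_j\le\frac43,\qquad\sum_{j\le k}\frac{a_j}{p_j}\le\frac{1.36}{\kappa_1}. \tag{28}
$$
Moreover,
$$
\sum_{j\le k}\frac{\ell_j}{p_j}\le\log\frac{p_0}{p_{k+1}}\le\log\frac1{\kappa_1}\le\frac{0.38}{\kappa_1}.
$$
Together with (17), (21) and (22), these bounds give
$$
\sum_{j\le k}\xi_j\le\frac{3\bar\eta}{0.99}\sum_{j\le k}\frac{a_j+\ell_j/2}{p_j}\le\frac{4.7\,\bar\eta}{\kappa_1}\le0.06. \tag{29}
$$
In particular, $F_{k+1}\ne0$ by (19), because $\xi_k<1$. We also obtain
$$
1\ge c_k\ge c_{k+1}\ge1-15\bar\eta/\kappa_1>0. \tag{30}
$$

*Step 3: The residual.* For $j\le k$, we have $\eta_jr_j=\lambda_j\ell_j\ge(p_j-a_j)\ell_j$. Thus (19) and (21) imply
$$
r_{j+1}\le r_j-p_j\ell_j+\tfrac12\ell_j^2+2a_j\ell_j .
$$
Equivalently, $p_{j+1}^2-2r_{j+1}\ge p_j^2-2r_j-4a_j\ell_j$. Summation, (26) and (28) give
$$
p_{k+1}^2-2r_{k+1}\ge\kappa^2-6\bar\eta\sum_{j\le k}p_ja_j\ge\kappa^2-8\bar\eta=\kappa_1^2 .
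$$
This is the second inequality in (22).

*Step 4: Vectors orthogonal to the residual.* Let $z\perp F_{k+1}$ be a unit vector, and write $z=z'+\zeta F_k/r_k$ with $z'\perp F_k$. By (19), $|\zeta|\le\xi_k$.

Let $Q=I-u_ku_k^\top$. Then $QB_{k+1}^\top=QB_k^\top$ by (19). Since $B_ku_k$ is parallel to $F_k$, we also have $QB_k^\top z'=B_k^\top z'$. Therefore
$$
\begin{aligned}
\|B_{k+1}^\top z\|&\ge\|QB_k^\top z\|\ge\|B_k^\top z'\|-3|\zeta|\\
&\ge c_k\sqrt{1-\xi_k^2}-3\xi_k\ge c_k-\xi_k^2-3\xi_k\ge c_{k+1}.
\end{aligned}
$$
This proves (23) for $j=k+1$.

*Step 5: The error along the next direction.* Let $\Pi$ be the orthogonal projector onto $F_{k+1}^\perp$, and let $C=\Pi B_{k+1}$. By Step 4, $C$ has rank $m-1$, and its nonzero singular values are at least $c_{k+1}$. Its kernel is spanned by a unit vector $u$.

By (20), $Cu_k=\Pi w_k/(1-\eta_k)$. As $u$ and $u_k$ are unit vectors,
$$
\operatorname{dist}(u,\mathbb Ru_k)=\operatorname{dist}(u_k,\mathbb Ru)\le\frac{\|Cu_k\|}{c_{k+1}}\le\frac{\|w_k\|}{(1-\eta_k)c_{k+1}}.
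$$
This is also true for $m=1$, where the distance is zero. We split $u$ into its components along and orthogonal to $u_k$. Then (18) and (21) give
$$
\|E_{k+1}u\|\le\frac{\ell_k}{2}+q\Big(a_k+\frac{\ell_k}{2}\Big),\qquad q=\frac{1-p_{k+1}}{(1-\eta_k)c_{k+1}}.
$$
By (17), (27) and (30),
$$
(1-\eta_k)\,c_{k+1}\Big(\frac{p_{k+1}}{p_k}\Big)^2\ge1-4\bar\eta-\frac{15\bar\eta}{\kappa_1}\ge1-\frac{19}{92}\kappa_1\ge1-0.21\,p_k.
$$
Consequently,
$$
q\,\Big(\frac{p_k}{p_{k+1}}\Big)^2\le\frac{1-0.985\,p_k}{1-0.21\,p_k}\le1-\frac34p_k .
$$
In particular $q\le1$, and we arrive at
$$
\|E_{k+1}u\|\le\Big(1-\frac34p_k\Big)\Big(\frac{p_{k+1}}{p_k}\Big)^2a_k+\ell_k. \tag{31}
$$

*Step 6: Nonsingularity.* By (17), (26) and (27), $\ell_k/p_{k+1}\le1.53\,\bar\eta\le0.02\,p_k$. Thus (31) yields
$$
\frac{\|E_{k+1}u\|}{p_{k+1}}\le\Big(1-\frac34p_k\Big)\frac{a_k}{p_k}+0.02\,p_k .
$$
For $k\ge1$, the right-hand side is at most $2/3$, because $a_k/p_k\le2/3$. For $k=0$, it is at most $1-0.73\,p_0<2/3$ by (25). Hence
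$$
\|B_{k+1}u\|\ge\|J_{k+1}u\|-\|E_{k+1}u\|\ge p_{k+1}/3>0 .
$$
Since $\ker B_{k+1}\subseteq\ker C=\mathbb Ru$, the matrix $B_{k+1}$ is nonsingular. The vector $B_{k+1}^{-1}F_{k+1}$ lies in $\ker C$, so $u_{k+1}=\pm u$. The estimates for $u$ therefore give (24) and the last inequality in (22). The induction is complete.

*Convergence.* By (22), $\sum_k\ell_k\le\varrho$, so the iterates converge in $N(0,\varrho)$. Put $f_k=F_k/\pi_k$. By (19), $\|f_{k+1}-f_k\|=\xi_k\|f_k\|$. With (17) and (29), this gives
$$
\|f_k-f_0\|\le\Big(\prod_{j<k}(1+\xi_j)-1\Big)r_0\le\big(\exp(4.7\,\bar\eta/\kappa_1)-1\big)r_0\le\frac{6\bar\eta}{\kappa}\,r_0 .
$$
In the original variables, this is (16). Since $\pi_k\to0$ by (7), the limit of the iterates is a root. □

**Remark 4** By Remark 1, the threshold for $\omega\beta$ in Theorem 2 is optimal for every $\theta\in[0,1/2]$ and all $m\le n$. As $\bar\eta\to0$, the radius in (15) tends to $(1-\theta-\kappa)/\omega$, which is the distance to the nearest root in the example of that remark.

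The estimate (16) also determines the rate. Since $6\bar\eta/\kappa\le0.06$, a constant step size $\eta$ gives
$$
0.94\,(1-\eta)^k\|B_0^\dagger F(x_0)\|\le\|B_0^\dagger F(x_k)\|\le1.06\,(1-\eta)^k\|B_0^\dagger F(x_0)\|.
$$
Moreover, the residuals stay in a narrow cone around $F(x_0)$. In this sense the method follows the Newton path [7] of $F$ restricted to $x_0+\mathcal R(B_0^\top)$. The use of Broyden updates for following curves is classical in predictor–corrector continuation [1], whereas (6) contains no corrector steps.

In terms of the constants (2), we obtain the following statement.

**Corollary 1** *Let Assumption 1 and (2) hold with $\delta\le\sigma/3$ and $N(x_0,(\sigma-2\delta)/\gamma)\subseteq\Omega$. Assume that*
$$
\|F(x_0)\|<\frac{(\sigma-2\delta)^2}{2\gamma},\qquad0<\eta\le\frac{(\sigma-2\delta)^2-2\gamma\|F(x_0)\|}{100\,(\sigma-\delta)^2}.
$$
*Then the damped Broyden method with constant step size $\eta$ converges to a root of $F$. For $\delta=0$, the two conditions are $h<1/2$ and $0<\eta\le(1-2h)/100$.*

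**Proof** We have $\sigma_{\min}(B_0)\ge\sigma-\delta$. Thus (3) holds with
$$
\beta=\frac{\|F(x_0)\|}{\sigma-\delta},\qquad\theta=\frac{\delta}{\sigma-\delta}\le\frac12,\qquad\omega=\frac{\gamma}{\sigma-\delta}.
$$
The radius in (15) is less than $(1-\theta)/\omega=(\sigma-2\delta)/\gamma$. Theorem 2 applies with $\bar\eta=\eta$. □

**Quadratic case** For problem (5) with $x_0=0$ and $B_0=F'(0)$, the damped Broyden method converges whenever $\|c\|<1/\sqrt2\approx0.707$ and $0<\eta\le(1-\sqrt2\,\|c\|)/100$. As seen in Section 2, no larger bound on $\|c\|$ guarantees that a root exists. The bound given in [16] for the undamped method is $\|c\|<3/(32\sqrt2)\approx0.066$.

## 6 The roles of the update and of the damping

Theorem 2 uses both the specific update and a small step size. We first show that the update cannot be replaced by an arbitrary one with the same deterioration constant.

**Proposition 1** *For every $h\in(3/8,1/2)$, there are a scalar problem with Kantorovich number $h$ and $B_0=F'(x_0)$, and an update satisfying Assumption 2 with $\alpha=\gamma$, with the following properties. For all step sizes satisfying (7), $B_k=0$ after finitely many steps. For all but countably many constant step sizes in $(0,1]$, the iteration does not converge to a root.*

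**Proof** Let $F(x)=x-x^2/2-h$ and $x_0=0$, so that $\sigma=\gamma=B_0=1$. Define $U(x,x+s,B)$ as the number of smallest modulus in the closed interval with centre $F'(x+s)$ and radius $|B-F'(x)|+|s|$. Assumption 2 holds with $\alpha=1$.

Suppose that $0\le x_k<1/2$ and $B_k=1-2x_k$. Then $s_k\ge\eta_k(h-3/8)>0$. The interval defining $B_{k+1}$ is $[1-2x_{k+1},1]$, so $B_{k+1}=\max\{1-2x_{k+1},0\}$. By (7), there is a first index $K$ with $x_K\ge1/2$. Then $B_K=0$, and the iteration is stationary from there on.

For a constant step size $\eta$, the recursion $x_{k+1}=x_k-\eta F(x_k)/(1-2x_k)$ defines each $x_k$ as a rational function of $\eta$ that vanishes at $\eta=0$. The two roots of $F$ are nonzero. Hence each of these functions takes a root as its value for only finitely many $\eta$. □

Next, we show that the damping cannot be omitted, even if the initial Jacobian is exact.

**Proposition 2** *There are a smooth map $F:\mathbb R^3\to\mathbb R^3$, satisfying Assumption 1 on $\mathbb R^3$, and a point $x_0$ with $h<0.492$, such that the undamped Broyden method with $B_0=F'(x_0)$ produces a singular matrix at an iterate that is not a root.*

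**Proof** Write $x=(t,v)\in\mathbb R\times\mathbb R^2$, and put
$$
d=\frac{\sqrt3}{2},\qquad S=\frac1{\sqrt3}\begin{pmatrix}1&\sqrt2\\ \sqrt2&-1\end{pmatrix},\qquad R(x)=\Big(\frac{t^2-\|v\|^2}{2},\ tSv\Big).
$$
Since $S$ is orthogonal, $\|R(x)\|=\|x\|^2/2$. The identity $R''(x,y)=(R(x+y)-R(x-y))/2$ then shows that the constant bilinear map $R''$ has norm at most one.

Fix a smooth nondecreasing function $\chi_0$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For $0<\varepsilon<1$, let $\chi(r)=\chi_0(\varepsilon\log r)$, with $\chi(0)=0$, and define
$$
\widetilde F(x)=\big((1-d)t,\ (I-dS)v\big)+\chi(\|x\|)R(x).
$$
This map is smooth, and it is linear near the origin. The derivatives of order $i=1,2$ of $\chi(\|x\|)$ are $O(\varepsilon\|x\|^{-i})$. Hence $\widetilde F'$ has Lipschitz constant $1+O(\varepsilon)$ on $\mathbb R^3$. Near $x_0=(d,0)$ we have $\chi(\|x\|)=1$, and therefore
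$$
\widetilde F'(x_0)=I,\qquad\|\widetilde F(x_0)\|=d-d^2/2=0.4910\ldots
$$
We fix $\varepsilon$ so small that the Kantorovich number of $\widetilde F$ at $x_0$ is below $0.492$.

For $t\ge0$, we have $\widetilde F(t,0)=(g(t),0)$ with $g(t)=(1-d)t+\chi(t)t^2/2$. The quotient $g(t)/t$ is nondecreasing and at least $1-d$. The undamped Broyden iterates for $\widetilde F$ have the form $x_k=(t_k,0)$ and $B_k=\operatorname{diag}(b_k,I)$. Here $b_0=1$, and $b_{k+1}$ is the secant slope of $g$ between $t_k$ and $t_{k+1}$.

Let $L\ge1$ bound $g'$ on $[0,d]$. By induction and the monotonicity of $g(t)/t$, as long as $t_k>0$ we have
$$
\frac{g(t_k)}{t_k}\le b_k\le L,\qquad0\le t_{k+1}\le\Big(1-\frac{1-d}{L}\Big)t_k,\qquad b_{k+1}\ge\frac{g(t_k)}{t_k}.
$$
Since $g$ is linear near zero, there is a first index $K$ with $t_K=0$, and $b_K>0$.

Choose a smooth compactly supported function $\varphi$ that equals one near the origin and vanishes near $x_0,\dots,x_{K-1}$. For small $\tau>0$, the map $F=\widetilde F-\tau\varphi\,e_2$ still has $F'(x_0)=I$ and $h<0.492$. Its iterates agree with those of $\widetilde F$ up to $x_K=0$.

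For unit step sizes, (8) reads $B_{k+1}=B_k+F(x_{k+1})s_k^\top/\|s_k\|^2$. Hence the matrix $B_K$ for $F$ is block lower triangular, with diagonal blocks $b_K$ and $I$. Near the origin,
$$
F(0,v)=\big(0,\ (I-dS)v-\tau(1,0)^\top\big),\qquad I-dS=\begin{pmatrix}1/2&-1/\sqrt2\\-1/\sqrt2&3/2\end{pmatrix}.
$$
For sufficiently small $\tau$, the next two steps stay in this part of the plane $t=0$, and the updates change only the lower right block. Direct calculation gives
$$
\begin{aligned}
s_K&=\tau(0,1,0)^\top,&F(x_{K+1})&=\tau\big(0,-\tfrac12,-\tfrac1{\sqrt2}\big)^\top,\\
s_{K+1}&=\tau(0,1,\sqrt2)^\top,&F(x_{K+2})&=\tau\big(0,-1,\tfrac1{\sqrt2}\big)^\top\ne0.
\end{aligned}
$$
The lower right blocks of $B_{K+1}$ and $B_{K+2}$ are
$$
\begin{pmatrix}1/2&0\\-1/\sqrt2&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1/6&-\sqrt2/3\\-\sqrt2/3&4/3\end{pmatrix}.
$$
The second block has determinant zero, so $B_{K+2}$ is singular. □

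## 7 Conclusion

For square and underdetermined systems with a Lipschitz continuous Jacobian, the damped Broyden method converges under the strict Kantorovich condition, provided that the relative error of the initial matrix is at most $1/2$ and that (7) and (15) hold. The threshold coincides with the one for the existence of a root and is therefore optimal. The convergence is linear for a constant step size.

For an exact initial Jacobian, the optimal constant $1/2$ is strictly larger than the constants of the two neighbouring problems. For arbitrary updates with $\alpha=\gamma$ and small step sizes, the best constant valid in all dimensions lies between $\pi/4-1/2$ and $3/8$. For the undamped Broyden method, it lies between $1/6$ and $0.492$. We have not determined these two constants or treated equality in (4), and we do not claim that the bounds $\theta\le1/2$ and $\bar\eta\le\kappa^2/100$ are optimal.

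## References

1. Allgower, E.L., Georg, K.: Numerical Continuation Methods: An Introduction. Springer, Berlin (1990)
2. Argyros, I.K., George, S.: On the convergence of Broyden's method with regularity continuous divided differences and restricted convergence domains. J. Nonlinear Funct. Anal. (2017). https://doi.org/10.23952/jnfa.2017.21
3. Broyden, C.G.: A class of methods for solving nonlinear simultaneous equations. Math. Comput. **19**, 577–593 (1965)
4. Broyden, C.G., Dennis Jr., J.E., Moré, J.J.: On the local and superlinear convergence of quasi-Newton methods. J. Inst. Math. Appl. **12**, 223–245 (1973)
5. Dennis Jr., J.E.: On the convergence of Broyden's method for nonlinear systems of equations. Math. Comput. **25**, 559–567 (1971)
6. Dennis Jr., J.E.: Toward a unified convergence theory for Newton-like methods. In: Nonlinear Functional Analysis and Applications, pp. 425–472. Academic Press, New York (1971)
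7. Deuflhard, P.: Newton Methods for Nonlinear Problems: Affine Invariance and Adaptive Algorithms. Springer, Berlin (2004)
8. Griewank, A.: The "global" convergence of Broyden-like methods with a suitable line search. J. Austral. Math. Soc. Ser. B **28**, 75–92 (1986)
9. Li, D.-H., Fukushima, M.: A derivative-free line search and global convergence of Broyden-like method for nonlinear equations. Optim. Methods Softw. **13**, 181–201 (2000)
10. Lin, D., Ye, H., Zhang, Z.: Explicit superlinear convergence rates of Broyden's methods in nonlinear equations. arXiv:2109.01974 (2021)
11. Liu, C., Luo, L.: Randomized quasi-Gauss–Newton methods for solving general nonlinear equations. arXiv:2608.27084 (2026)
12. Martínez, J.M.: Quasi-Newton methods for solving underdetermined nonlinear simultaneous equations. J. Comput. Appl. Math. **34**, 171–190 (1991)
13. Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970)
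14. Polyak, B.T., Tremba, A.: New versions of Newton method: step-size choice, convergence domain and under-determined equations. Optim. Methods Softw. **35**, 1272–1303 (2020)
15. Rheinboldt, W.C.: A unified convergence theory for a class of iterative processes. SIAM J. Numer. Anal. **5**, 42–63 (1968)
16. Vater, N., Borzì, A.: Convergence of a quasi-Newton method for solving systems of nonlinear underdetermined equations. Comput. Optim. Appl. **91**, 973–996 (2025)
17. Walker, H.F., Watson, L.T.: Least-change secant update methods for underdetermined systems. SIAM J. Numer. Anal. **27**, 1227–1262 (1990)
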